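\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\tx}{\theta_{\rm TX}}
\newcommand{\tc}{\theta^{\circ}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Etx}{\mathbb{E}_{\rm TX}}
\newcommand{\Ptx}{\mathbb{P}_{\rm TX}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\as}{\xrightarrow{\rm a.s.}}
\allowdisplaybreaks

\begin{document}

\title{Memory-Aware Social Learning with Fusion-Center Accuracy under Partial Information Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of agents must decide whether one hypothesis among many is true, and each agent may tell its neighbors only its belief about that hypothesis. Cirillo, Bordignon, Matta, and Sayed proved that a memory-aware strategy decides correctly in the limit, although the belief in a true hypothesis generally stays below one. We keep their filling and combination steps and change only the local update. The belief then converges to one when the hypothesis is true and to zero when it is false, under weaker assumptions. With observations independent across agents, every agent attains the whole optimal tradeoff of error exponents of a fusion center that sees all the data. If the log-likelihood ratios have exponential moments, a tuned update attains the minimum error probability of the fusion center up to a constant factor, on every strongly connected network. If, moreover, the closest alternative is unique and its log-likelihood ratio is nonlattice, the ratio to the error probability under full belief sharing tends to one. In contrast, when no agent can identify the hypothesis alone, the original strategy rejects a true hypothesis with an exponent equal to the smallest nonzero Chernoff information of any single agent.
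\end{abstract}

\section{Introduction}
In social learning, agents collect private streams of observations and exchange \emph{beliefs} over a graph in order to identify the true hypothesis from a finite set~\cite{lalitha,nedic,book}. The usual algorithms alternate a local update with a geometric average of the neighbors' beliefs, and they require the whole belief vector to be transmitted.

Under \emph{partial information sharing}, introduced in~\cite{bordignon}, the agents transmit only the component relative to a fixed hypothesis $\tx$, and their task is to decide whether $\tx$ is true. In~\cite{bordignon} the missing components are filled in uniformly, which can lead the network to accept a false hypothesis. The memory-aware strategy of Cirillo, Bordignon, Matta, and Sayed~\cite{cirillo} fills them in from the receiver's own belief. Their main theorems show that the belief in $\tx$ tends to $0$ when $\tx$ is false, and to a constant $1/(1+\rho)$ when it is true. This constant is smaller than $1$ unless some agent can identify $\tx$ alone. Kayaalp, Bordignon, and Sayed~\cite{kayaalp} recover the belief decay rate of full sharing by letting the transmitted hypothesis change at random. These works study beliefs and their limits. As stressed in~\cite{scala}, even the rate at which beliefs converge does not determine how often the agents make wrong decisions.

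Error probabilities are well understood under \emph{full} sharing. With independent agents, a suitable weighting of the likelihoods attains the error exponent of a fusion center~\cite{nb2,huangwang}. For binary problems with bounded or Gaussian log-likelihood ratios, Huang and Wang~\cite{huangwang} bound the remaining loss by a constant factor, and Scala \emph{et al.}~\cite{scala} compute this factor in the Gaussian case. Carpentiero \emph{et al.}~\cite{carpentiero} show that propagation delays impose a constant factor on every decentralized strategy. With two hypotheses, one component is the entire belief. With three or more, we are not aware of comparable results for a fixed transmitted component.

In this work we show that one fixed component suffices for the same accuracy. We first improve the limits of~\cite{cirillo} to $0$ and $1$, without their condition on convex combinations of likelihoods (Theorem~\ref{th:belief}). We then attain the centralized error exponents (Theorem~\ref{th:exp}), the centralized error probabilities up to a constant (Theorem~\ref{th:order}), and, under a uniqueness and a nonlattice condition, the exact constant of full sharing (Theorem~\ref{th:exact}). Theorem~\ref{th:limits} explains why these error bounds need independence and some knowledge about the network's problem. Theorem~\ref{th:bayes} shows that the exponent of the strategy in~\cite{cirillo} can be an arbitrarily small fraction of ours.

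Several ingredients are known. Testing one hypothesis through a divergence statistic goes back to Hoeffding~\cite{hoeffding}, and our local statistic is a version of the mismatched divergence of~\cite{unnikrishnan}. The efficiency of summing local evidence against a null hypothesis is familiar from Fisher's method~\cite{littell}. The Perron weighting comes from~\cite{nb2,huangwang}, the tracking of a sum through its increments is dynamic average consensus~\cite{zhu}, and our sharp tail estimates use the tilting method of~\cite{bahadur}; see also~\cite[Lemma 47]{ppv}.

\textbf{Notation.} Random quantities are in boldface, and $\as$ denotes almost sure convergence as $i\to\infty$. We write $\E[\bm z;\mathcal E]$ for the expectation of $\bm z$ restricted to the event $\mathcal E$. The letter $c$ denotes a positive finite constant that may change between occurrences. Constants may depend on the model and the design parameters, but not on time or on the observations.

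\section{Partial Information Sharing}
There are $K$ agents and a set $\Theta$ of $H\ge2$ hypotheses. At time $i$, agent $k$ observes $\bm\xi_{k,i}$, whose density or mass function under hypothesis $\theta$ is $L_{k,\theta}$. The vectors $(\bm\xi_{1,i},\ldots,\bm\xi_{K,i})$ are independent and identically distributed (iid) over time. Their law under $\theta$ is $\PP_\theta$, we write $\Ptx$ for $\PP_{\tx}$, and $\theta_0$ is the true hypothesis. Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$. This weight is zero unless $\ell$ is $k$ or one of its neighbors, and the columns of $A=[a_{\ell k}]$ sum to one.

Let $\cT\triangleq\Theta\setminus\{\tx\}$. For a belief vector $\mu$ and $\theta\in\cT$, let $\mu(\theta|\cT)\triangleq\mu(\theta)/(1-\mu(\tx))$. Starting from deterministic beliefs $\mu_{k,0}$, the strategy of~\cite{cirillo} iterates an update, a filling step, and a combination step:
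\begin{subequations}
\begin{align}
\bm\psi_{k,i}(\theta)&\propto L_{k,\theta}(\bm\xi_{k,i})\,\bm\mu_{k,i-1}(\theta),\label{eq:update}\\
\widehat{\bm\psi}_{\ell k,i}(\theta)&=
\begin{cases}
\bm\psi_{\ell,i}(\tx),&\theta=\tx,\\
\bm\psi_{k,i}(\theta|\cT)\,\big(1-\bm\psi_{\ell,i}(\tx)\big),&\theta\in\cT,
\end{cases}\label{eq:fill}\\
\bm\mu_{k,i}(\theta)&\propto\prod_{\ell=1}^K\big[\widehat{\bm\psi}_{\ell k,i}(\theta)\big]^{a_{\ell k}}.\label{eq:combine}
\end{align}
\end{subequations}
The only number sent by agent $\ell$ at time $i$ is $\bm\psi_{\ell,i}(\tx)$. Given a threshold $\tau\in(0,1)$, agent $k$ accepts $\tx$ if $\bm\mu_{k,i}(\tx)>\tau$ and rejects it otherwise.

\subsection{Update Strategies}
We retain \eqref{eq:fill} and \eqref{eq:combine}, and use memory in the update as well. A \emph{score} $\bm s_{k,i}$ is a real function of $\bm\xi_{k,1},\ldots,\bm\xi_{k,i}$, with $\bm s_{k,0}=0$. It measures the private evidence of agent $k$ against $\tx$. With $\Delta\bm s_{k,i}\triangleq\bm s_{k,i}-\bm s_{k,i-1}$, we replace \eqref{eq:update} by
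\begin{equation}
\frac{1-\bm\psi_{k,i}(\tx)}{\bm\psi_{k,i}(\tx)}=e^{\Delta\bm s_{k,i}}\,\frac{1-\bm\mu_{k,i-1}(\tx)}{\bm\mu_{k,i-1}(\tx)},
\qquad
\bm\psi_{k,i}(\theta|\cT)\propto L_{k,\theta}(\bm\xi_{k,i})\,\bm\mu_{k,i-1}(\theta|\cT).
\label{eq:scoreupdate}
\end{equation}
For $\theta\in\cT$, define
\begin{equation}
\bm x_{k,i}(\theta)\triangleq\log\frac{L_{k,\theta}(\bm\xi_{k,i})}{L_{k,\tx}(\bm\xi_{k,i})},\qquad
\bm X_{k,i}(\theta)\triangleq\sum_{j=1}^i\bm x_{k,j}(\theta),\qquad
\Lambda_{k,\theta}(t)\triangleq\log\Etx\, e^{t\bm x_{k,1}(\theta)}.
\end{equation}
The sums of these quantities over the agents are denoted by $\bm x_i(\theta)$, $\bm X_i(\theta)$, and $\Lambda_\theta(t)$. The original update \eqref{eq:update} is the special case of \eqref{eq:scoreupdate} given by the \emph{Bayesian score}
\begin{equation}
\bm s^{\rm B}_{k,i}=\log\sum_{\theta\in\cT}\mu_{k,0}(\theta|\cT)\,e^{\bm X_{k,i}(\theta)}.
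\label{eq:bayes}
\end{equation}

Decision errors are typically caused by data that look intermediate between $\tx$ and an alternative. We therefore compare $\tx$ with the tilted distributions
\begin{equation}
Q_{k,\theta,t}\triangleq L_{k,\tx}^{1-t}\,L_{k,\theta}^{t}\,e^{-\Lambda_{k,\theta}(t)},\qquad 0\le t\le1.
\end{equation}
The first of our two scores uses one value of $t$ for each alternative, and the second uses all values.

\medskip\noindent\underline{\bf Tuned score.}
Given $\lambda>0$ and numbers $t_\theta\in(0,1)$, let
\begin{equation}
\bm s_{k,i}=\frac1{v_k}\max_{\theta\in\cT}\bm R_{k,i}(\theta)-i\lambda,\qquad
\bm R_{k,i}(\theta)\triangleq t_\theta\bm X_{k,i}(\theta)-i\Lambda_{k,\theta}(t_\theta).
\label{eq:tuned}
\end{equation}
Here $v$ is the Perron eigenvector of $A$, so $v_k=1/K$ if $A$ is doubly stochastic.

\medskip\noindent\underline{\bf Universal score.}
Let $\widetilde{\bm x}_{k,j}(\theta)$ be $\bm x_{k,j}(\theta)$ clipped to $[-\sqrt j,\sqrt j]$. Given $\lambda\ge0$, let
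\begin{equation}
\bm s_{k,i}=\gamma_k\bm M_{k,i}-i\lambda-i^{2/3},\qquad
\bm M_{k,i}\triangleq\max_{\theta\in\cT,\;t\in[0,1]}\;\sum_{j=1}^i\Big(t\widetilde{\bm x}_{k,j}(\theta)-\log\Etx\, e^{t\widetilde{\bm x}_{k,j}(\theta)}\Big),
\label{eq:universal}
\end{equation}
where $\gamma_k=1/v_k$ if $\lambda>0$, and $\gamma_k=1$ if $\lambda=0$.

\medskip
Both scores depend on the data through $H-1$ running sums. For the universal score, an agent needs only its own likelihoods, $v_k$, and $\lambda$. With $\lambda=0$ it needs no knowledge of the rest of the network. Moreover, this score and the resulting messages do not change if each agent privately relabels its alternatives. The transmitted number therefore does not encode which alternative the sender favors.

\section{Assumptions}
The first three assumptions are also made in~\cite{cirillo}.

\begin{assumption}[Strongly Connected Network]\label{as:net}
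The graph of positive weights is strongly connected, and $a_{kk}>0$ for some $k$.
\end{assumption}
The matrix $A$ is then primitive. Its Perron eigenvector satisfies $Av=v$ and has positive entries that sum to one. There is also a constant $\sigma\in(0,1)$ such that~\cite[Th.~8.5.1]{horn}
\begin{equation}
|w_{\ell k}(n)-1|\le c\,\sigma^n,\qquad\text{where } w_{\ell k}(n)\triangleq[A^n]_{\ell k}/v_\ell.
\label{eq:mix}
\end{equation}

\begin{assumption}[Finite KL Divergences]\label{as:kl}
$\KL(L_{k,\theta}\|L_{k,\theta'})<\infty$ for all $k$, $\theta$, and $\theta'$.
\end{assumption}

\begin{assumption}[Positive Initial Beliefs]\label{as:init}
$\mu_{k,0}(\theta)>0$ for all $k$ and $\theta$.
\end{assumption}

By Assumption~\ref{as:kl}, the likelihoods of an agent are mutually absolutely continuous, and every $\bm x_{k,i}(\theta)$ is integrable under every hypothesis. For $\theta\in\cT$, let
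\begin{equation}
D_\theta\triangleq\sum_{k=1}^K\KL(L_{k,\theta}\|L_{k,\tx}).
\end{equation}
The remaining assumptions are used only in the analysis of error probabilities.

\begin{assumption}[Identifiability of $\tx$]\label{as:id}
$D\triangleq\min_{\theta\in\cT}D_\theta>0$.
\end{assumption}

\begin{assumption}[Independent Agents]\label{as:ind}
Under each hypothesis, the observations are independent across agents.
\end{assumption}

\begin{assumption}[Exponential Moments]\label{as:mgf}
$\Lambda_{k,\theta}(t)<\infty$ for all $k$, all $\theta\in\cT$, and all real $t$.
\end{assumption}
Conditions of these three kinds are also used in~\cite{carpentiero}. Assumption~\ref{as:mgf} covers finite alphabets, Poisson models, and Gaussian shifts in the mean. The universal score does not need it.

\section{Main Theorems}
We begin with the limiting beliefs. The observations may here be arbitrarily dependent across agents.

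\begin{theorem}[Learning with Full Confidence]\label{th:belief}
Let Assumptions~\ref{as:net}--\ref{as:init} hold, and use the universal score. Every agent $k$ has the following properties.
\begin{itemize}
\item {\bf True transmitted hypothesis.} If $\tx=\theta_0$, then $\bm\mu_{k,i}(\tx)\as1$.
\item {\bf False transmitted hypothesis.} If $\tx\ne\theta_0$ and $\lambda<D_{\theta_0}$, then $\bm\mu_{k,i}(\tx)\as0$. Moreover, with $\mathcal S_k\triangleq\{\theta\in\cT:L_{k,\theta}=L_{k,\theta_0}\}$,
\begin{equation}
\bm\mu_{k,i}(\theta)\as
\begin{cases}
\mu_{k,0}(\theta)/\mu_{k,0}(\mathcal S_k),&\theta\in\mathcal S_k,\\
0,&\theta\notin\mathcal S_k.
\end{cases}
\label{eq:limits}
\end{equation}
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:universal}.\end{IEEEproof}

For $\lambda=0$, the only identifiability requirement is that some agent can tell a false $\tx$ from the truth. The limits \eqref{eq:limits} are those of~\cite[Th.~1]{cirillo}, while the limit $1/(1+\rho)$ of~\cite[Th.~2]{cirillo} becomes $1$. Greater confidence does not by itself imply better decisions, so we turn to the errors.

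\subsection{Error Probabilities}
Let $\alpha_{k,i}$ be the probability under $\Ptx$ that agent $k$ rejects $\tx$ at time $i$. For $\theta\in\cT$, let $\beta_{k,i}(\theta)$ be the probability under $\PP_\theta$ that it accepts $\tx$. Given a prior $\pi$ with positive entries, the total error probability is
\begin{equation}
p_{k,i}\triangleq\pi(\tx)\,\alpha_{k,i}+\sum_{\theta\in\cT}\pi(\theta)\,\beta_{k,i}(\theta).
\end{equation}
A \emph{centralized test} is any rule based on all observations up to time $i$. We denote by $p_i^\star$ the smallest total error probability of such a test.

We need some standard properties of $\Lambda_{k,\theta}$~\cite{dembo}. It is continuous on $[0,1]$, smooth in the interior, and zero at both endpoints. Let
\begin{equation}
J_{k,\theta}(t)\triangleq t\Lambda'_{k,\theta}(t)-\Lambda_{k,\theta}(t)=\KL(Q_{k,\theta,t}\|L_{k,\tx}),\qquad J_\theta\triangleq\sum_{k=1}^KJ_{k,\theta}.
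\end{equation}
If $L_{k,\theta}=L_{k,\tx}$, both $\Lambda_{k,\theta}$ and $J_{k,\theta}$ vanish. Otherwise, $\Lambda_{k,\theta}$ is strictly convex and $J_{k,\theta}'(t)=t\Lambda_{k,\theta}''(t)>0$ on $(0,1)$. Under Assumption~\ref{as:id}, $J_\theta$ increases from $0$ to $D_\theta$. Define
\begin{equation}
E_\theta(\lambda,t)\triangleq\frac{-\Lambda_\theta(t)-(1-t)\lambda}{t},\qquad
E_\theta(\lambda)\triangleq\sup_{0<t<1}E_\theta(\lambda,t),\qquad
C_\theta\triangleq-\min_{0\le t\le1}\Lambda_\theta(t),\qquad C\triangleq\min_{\theta\in\cT}C_\theta.
\end{equation}
These are the Hoeffding and Chernoff exponents of the fusion center. The derivative of $E_\theta(\lambda,t)$ in $t$ is $(\lambda-J_\theta(t))/t^2$. Hence, for $0<\lambda<D_\theta$, the supremum is attained where $J_\theta(t)=\lambda$, and it equals $\lambda-\Lambda_\theta'(t)$. Since $J_\theta=C_\theta$ at the minimizer of $\Lambda_\theta$, we have $0<C<D$. Finally,
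\begin{equation}
\Lambda_\theta(t)\le-C\quad\Longrightarrow\quad E_\theta(C,t)\ge C,
\label{eq:EC}
\end{equation}
and the same implication holds with both inequalities strict.

\begin{theorem}[Optimal Error Exponents]\label{th:exp}
Let Assumptions~\ref{as:net}--\ref{as:ind} hold, and use the universal score with $0\le\lambda<D$. For every agent $k$ and every $\tau\in(0,1)$ we have the following properties.
\begin{itemize}
\item {\bf Exponents.} For all $\theta\in\cT$,
\begin{equation}
\alpha_{k,i}=o\big(i^{-1/2}e^{-i\lambda}\big),\qquad\lim_{i\to\infty}-\frac1i\log\beta_{k,i}(\theta)=E_\theta(\lambda).
\end{equation}
\item {\bf Optimality.} No sequence of centralized tests with false rejection probability $O(i^{-1/2}e^{-i\lambda})$ has a false acceptance exponent above $E_\theta(\lambda)$, for any $\theta\in\cT$.
\item {\bf Total error.} If $\lambda=C$, then $-\frac1i\log p_{k,i}$ and $-\frac1i\log p_i^\star$ both converge to $C$.
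\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:universal}.\end{IEEEproof}

The mechanism is as follows. The network tracks a sum of local maxima, and different agents may attain their maxima at different alternatives. Under $\tx$, however, every such selection gives a product of likelihood ratios with mean one. This product exceeds $e^{i\lambda}$ with probability at most $e^{-i\lambda}$, whether or not the agents selected the same alternative. Under an alternative, the sum of the maxima is at least the statistic of the optimal centralized test against that alternative. Thus the agents never need to agree on what is true in place of $\tx$.

With finitely many tilts, the same argument also gives the correct subexponential factor.

\begin{theorem}[Error Probabilities of Optimal Order]\label{th:order}
Let Assumptions~\ref{as:net}--\ref{as:mgf} hold, and use the tuned score with $0<\lambda<D$. For every agent $k$, every $\tau\in(0,1)$, and all $\theta\in\cT$,
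\begin{equation}
\alpha_{k,i}=O\big(i^{-1/2}e^{-i\lambda}\big),\qquad\beta_{k,i}(\theta)=O\big(i^{-1/2}e^{-iE_\theta(\lambda,t_\theta)}\big).
\label{eq:order}
\end{equation}
These bounds have the following consequences.
\begin{itemize}
\item {\bf Error tradeoff.} Suppose that $J_\theta(t_\theta)=\lambda$ for all $\theta\in\cT$. Take any sequence of centralized tests with false rejection probability $O(i^{-1/2}e^{-i\lambda})$ and false acceptance probabilities $\beta_i(\theta)$. Then $\beta_{k,i}(\theta)=O(\beta_i(\theta))$ for all $\theta\in\cT$.
\item {\bf Total error.} Suppose that $\lambda=C$ and $\Lambda_\theta(t_\theta)\le-C$ for all $\theta\in\cT$, as happens when $t_\theta$ minimizes $\Lambda_\theta$. Then
\begin{equation}
\limsup_{i\to\infty}\;p_{k,i}/p_i^\star<\infty.
\label{eq:ratio}
\end{equation}
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:tuned}.\end{IEEEproof}

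Theorems~\ref{th:exp} and~\ref{th:order} also hold for the maximum-belief rule, which can fail under the strategy of~\cite{cirillo}. Indeed, $\tx$ has strictly the largest belief whenever its belief exceeds $1/2$, and only if its belief exceeds $1/H$. Appendix~\ref{app:tuned} further shows that Theorem~\ref{th:order} can be obtained by keeping the Bayesian update \eqref{eq:update} and modifying only the filling step.

\subsection{Exact Constants}
The limit in \eqref{eq:ratio} cannot be $1$ on a general graph, even for $H=2$~\cite{carpentiero}. To see how much of it is due to partial sharing, consider the full-sharing strategy of~\cite{nb2,huangwang}:
\begin{equation}
\bm\psi^{\rm F}_{k,i}(\theta)\propto\big[L_{k,\theta}(\bm\xi_{k,i})\big]^{1/v_k}\bm\mu^{\rm F}_{k,i-1}(\theta),\qquad
\bm\mu^{\rm F}_{k,i}(\theta)\propto\prod_{\ell=1}^K\big[\bm\psi^{\rm F}_{\ell,i}(\theta)\big]^{a_{\ell k}}.
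\label{eq:full}
\end{equation}
It starts from positive beliefs and accepts $\tx$ if $\bm\mu^{\rm F}_{k,i}(\tx)>\tau^{\rm F}$. Let $p^{\rm F}_{k,i}$ be its total error probability. Recall that a random variable is \emph{nonlattice} if it is not supported on any set of the form $a+b\mathbb Z$.

\begin{theorem}[Same Decisions as Full Sharing]\label{th:exact}
Let Assumptions~\ref{as:net}--\ref{as:mgf} hold. Suppose that $C_\theta=C$ for exactly one alternative $\tc$, and that $\bm x_1(\tc)$ is nonlattice. Use the tuned score with $\lambda=C$ and with $t_{\tc}$ equal to the minimizer $t^\circ$ of $\Lambda_{\tc}$. Choose each remaining $t_\theta$ in the nonempty open interval $\{t:\Lambda_\theta(t)<-C\}$. For Lebesgue-almost every such choice, for every agent $k$ and every $\tau^{\rm F}\in(0,1)$, there is a threshold $\tau\in(0,1)$ such that
\begin{equation}
\max_{\theta\in\Theta}\;\PP_\theta\big[\text{the two strategies decide differently at agent $k$ and time $i$}\big]=o(p_i^\star).
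\end{equation}
In particular, $p_{k,i}/p^{\rm F}_{k,i}\to1$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:exact}.\end{IEEEproof}

\begin{corollary}[Exact Optimality]\label{cor:exact}
Under the conditions of Theorem~\ref{th:exact}, suitable thresholds give the following properties.
\begin{itemize}
\item {\bf Complete graph.} If $a_{\ell k}=1/K$ for all $\ell,k$, then $p_{k,i}/p_i^\star\to1$.
\item {\bf Trees.} On an undirected tree, use the recursion \eqref{eq:tree} in place of geometric averaging. Each agent still broadcasts only one belief about $\tx$ per round. Then the ratio of $p_{k,i}$ to the smallest error probability attainable by agent $k$ with unrestricted one-hop messages tends to $1$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:exact}.\end{IEEEproof}

\section{Two Limitations of Score-Based Learning}
To reach the optimal total error exponent, we assumed independent agents and gave them the number $C$. This number depends on the likelihoods of the whole network, though not on any observation. Neither requirement can simply be dropped, whatever scores are used in \eqref{eq:scoreupdate}.

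\begin{theorem}[Need for Side Information and Independence]\label{th:limits}
Let $K=2$ and $H=3$. Fix $\tau$, and fix $A$ and the initial beliefs subject to Assumptions~\ref{as:net} and~\ref{as:init}. Consider Gaussian observations with unit variance and with zero mean under $\tx$.
\begin{itemize}
\item {\bf No side information.} Suppose that the score functions of each agent are determined by its index and its own likelihoods, and that $p_{1,i}\to0$ whenever Assumptions~\ref{as:id} and~\ref{as:ind} hold. Then, for every $\varepsilon\in(0,1)$, some problem satisfying these assumptions has $C>1/8$ and $\liminf_i-\frac1i\log p_{1,i}\le\varepsilon^2$.
\item {\bf Dependent agents.} Let the two observations be jointly Gaussian with correlation $r\in(-1,0]$, and let the alternatives have mean vectors $(1,1)$ and $(-1,-1)$. Then all scores give $\liminf_i-\frac1i\log p_{1,i}\le1$. A fusion center attains the exponent $1/(4(1+r))$, which diverges as $r\to-1$.
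\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:limits}.\end{IEEEproof}

The side information need not be exact. By Theorem~\ref{th:exp}, any lower bound $\lambda\le C$ gives a total error exponent of at least $\lambda$.

\section{Comparison Against Other Schemes}
\subsection{Comparison Against the Bayesian Update}
Let $\mathcal I_k\triangleq\{\theta\in\cT:L_{k,\theta}=L_{k,\tx}\}$. When $\tx$ is true, the confusion ratios of~\cite{cirillo} are
\begin{equation}
\rho_k\triangleq\frac{\mu_{k,0}(\mathcal I_k)}{\mu_{k,0}(\tx)},\qquad\rho\triangleq\prod_{k=1}^K\rho_k^{v_k},
\end{equation}
and that work prescribes a threshold $\tau<1/(1+\rho)$. We have $\rho>0$ exactly when no agent can identify $\tx$ alone. Define
\begin{equation}
C_{k,\theta}\triangleq-\min_{0\le t\le1}\Lambda_{k,\theta}(t),\qquad C_{\rm loc}\triangleq\min\{C_{k,\theta}:1\le k\le K,\ \theta\in\cT\setminus\mathcal I_k\}.
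\end{equation}

\begin{theorem}[Error Exponent with the Bayesian Update]\label{th:bayes}
Let Assumptions~\ref{as:net}--\ref{as:ind} hold, with $\rho>0$ and $0<\tau<1/(1+\rho)$. Under \eqref{eq:update}--\eqref{eq:combine}, every agent $k$ satisfies
\begin{equation}
\lim_{i\to\infty}-\frac1i\log\alpha_{k,i}=C_{\rm loc}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:bayes}.\end{IEEEproof}

When $\mathcal I_k$ is nonempty, the Bayesian score of agent $k$ is bounded below. Each agent can then offer only bounded support for $\tx$, and a single misled agent overrules all the others.

For an example, take $H=3$ and an even number $K$ of agents with independent unit-variance Gaussian observations, of zero mean under $\tx$. Under the first and second alternative, let half of the agents have means $1$ and $0$, and the other half $0$ and $1$. Then $C_{\rm loc}=1/8$ for every $K$, while our scores attain $C=K/16$. Adding one weak agent with means $\varepsilon\in(0,1)$ and $0$ lowers $C_{\rm loc}$ to $\varepsilon^2/8$ and leaves $C$ unchanged.

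\subsection{Comparison Against Other Filling Strategies}
Uniform filling can place full confidence on a false $\tx$~\cite[Th.~3]{bordignon}. The strategy of~\cite{kayaalp} avoids this, but when only the true hypothesis is transmitted it need not reach full confidence~\cite[Sec.~V-B]{kayaalp}. By Theorem~\ref{th:belief}, the universal score with $\lambda=0$ has neither defect in any globally identifiable problem.

\section{Conclusion}
For independent agents that wish to classify one hypothesis, sharing only the belief about that hypothesis costs nothing in error exponent. With exponential moments it costs at most a constant factor in error probability. Under the conditions of Theorem~\ref{th:exact}, this factor is the one already paid with full sharing. The loss of the original memory-aware strategy comes from its Bayesian update, and it disappears when each agent measures its evidence against tilted likelihoods.

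\appendices

\section{Preliminary Results}
Let
\begin{equation}
\bm y_{k,i}\triangleq\log\frac{1-\bm\mu_{k,i}(\tx)}{\bm\mu_{k,i}(\tx)},\qquad h\triangleq\log\frac{1-\tau}{\tau},
\end{equation}
so that agent $k$ rejects $\tx$ exactly when $\bm y_{k,i}\ge h$. We will bound the disagreement across the network through
\begin{equation}
\bm U_j\triangleq1+\sum_{\ell=1}^K\max_{\theta\in\cT}|\bm x_{\ell,j}(\theta)|,\qquad\bm W_i\triangleq\sum_{j=1}^i\sigma^{i-j}\bm U_j\ge1.
\end{equation}

\begin{lemma}[Tracking of the Scores]\label{lem:track}
Let Assumptions~\ref{as:net}--\ref{as:init} hold. For arbitrary scores, $\bm\mu_{k,i}(\theta|\cT)\propto\mu_{k,0}(\theta)e^{\bm X_{k,i}(\theta)}$, and
\begin{equation}
\bm y_{k,i}=b_{k,i}+\sum_{j=1}^i\sum_{\ell=1}^Kw_{\ell k}(i-j+1)\,v_\ell\,\Delta\bm s_{\ell,j},\qquad b_{k,i}\triangleq\sum_{\ell=1}^K[A^i]_{\ell k}\,y_{\ell,0}.
\label{eq:rep}
\end{equation}
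Consequently,
\begin{equation}
\Big|\bm y_{k,i}-b_{k,i}-\sum_\ell v_\ell\bm s_{\ell,i}\Big|\le c\sum_{j=1}^i\sigma^{i-j}\sum_\ell|\Delta\bm s_{\ell,j}|.
\label{eq:track}
\end{equation}
For the Bayesian and the tuned scores, this gives
\begin{equation}
\Big|\bm y_{k,i}-\sum_\ell v_\ell\bm s_{\ell,i}\Big|\le c\,\bm W_i.
\label{eq:trackW}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $\sum_\ell a_{\ell k}=1$, the product in \eqref{eq:combine} equals $\bm\psi_{k,i}(\theta|\cT)\prod_\ell(1-\bm\psi_{\ell,i}(\tx))^{a_{\ell k}}$ for $\theta\in\cT$. Hence $\bm\mu_{k,i}(\cdot|\cT)=\bm\psi_{k,i}(\cdot|\cT)$, and the first claim follows by induction. Summing the product over $\cT$, dividing by its value at $\tx$, and using \eqref{eq:scoreupdate}, we get
\begin{equation}
\bm y_{k,i}=\sum_\ell a_{\ell k}\big(\bm y_{\ell,i-1}+\Delta\bm s_{\ell,i}\big).
\end{equation}
Iteration gives \eqref{eq:rep}. If all weights $w_{\ell k}$ are replaced by $1$, the sum over $j$ telescopes, so \eqref{eq:mix} gives \eqref{eq:track}. The Bayesian and tuned scores satisfy $|\Delta\bm s_{\ell,j}|\le c\bm U_j$, and $b_{k,i}$ is bounded, which proves \eqref{eq:trackW}.
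\end{IEEEproof}

Call a law \emph{regular} if it makes the observation vectors iid over time, with a one-step density relative to $\Ptx$ of at most $e^{c\bm U_1}$. Under Assumption~\ref{as:ind}, every $\PP_\theta$ and every product of tilted distributions is regular. The next lemma shows that a perturbation of size $\bm W_i$ does not affect the order of a sharp tail bound.

\begin{lemma}[Perturbed Tail Bound]\label{lem:tail}
Let Assumptions~\ref{as:kl},~\ref{as:ind}, and~\ref{as:mgf} hold, let $\PP$ be regular, and let $a>0$. Then
\begin{equation}
\sup_i\E\, e^{a\bm W_i}<\infty.
\label{eq:Wmoment}
\end{equation}
Let $\bm z_j$ be a fixed function of the observations at time $j$, not almost surely zero, with $|\bm z_j|\le c\bm U_j$. With $\bm Z_i\triangleq\sum_{j\le i}\bm z_j$ and $\phi\triangleq\log\E\,e^{\bm z_1}$,
\begin{equation}
\PP[\bm Z_i\ge-a\bm W_i]=O\big(i^{-1/2}e^{i\phi}\big).
\label{eq:tail}
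\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $e^{a\bm U_1}\le e^a\prod_\ell\sum_\theta(e^{a\bm x_{\ell,1}(\theta)}+e^{-a\bm x_{\ell,1}(\theta)})$. Thus $\bm U_1$ has all exponential moments under $\Ptx$, and hence under every regular law. By independence over time and Jensen's inequality,
\begin{equation}
\E\,e^{a\bm W_i}=\prod_{n=0}^{i-1}\E\,e^{a\sigma^n\bm U_1}\le\big(\E\,e^{a\bm U_1}\big)^{1/(1-\sigma)},
\end{equation}
which proves \eqref{eq:Wmoment}.

If $\bm z_1$ is a positive constant, \eqref{eq:tail} is trivial. If it is a negative constant, Markov's inequality bounds the probability by $e^{2i\phi}\E\,e^{2a\bm W_i}$, which suffices. Otherwise, let $\widetilde\PP$ be the regular law with one-step density $e^{\bm z_1-\phi}$ relative to $\PP$. Then
\begin{equation}
\PP[\bm Z_i\ge-a\bm W_i]=e^{i\phi}\,\widetilde\E\big[e^{-\bm Z_i};\bm Z_i\ge-a\bm W_i\big].
\label{eq:tilt}
\end{equation}
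Put $m=\lfloor i/2\rfloor$ and write
\begin{equation}
\bm W_i=\sigma^{i-m}\bm W_m+\bm W',
\label{eq:split}
\end{equation}
where $\bm W'$ depends only on the observations after time $m$. The event $\{\sigma^{i-m}\bm W_m>1\}$ contributes at most $\sigma^{i-m}\widetilde\E[\bm W_me^{a\bm W_i}]$ to the expectation in \eqref{eq:tilt}. This is $O(\sigma^{i/2})$ by \eqref{eq:Wmoment} and the Cauchy--Schwarz inequality.

Outside that event, $\bm Z_i\ge-a\bm W_i$ implies $\bm Z_m\ge\bm q\triangleq-a(1+\bm W')-(\bm Z_i-\bm Z_m)$. By the Berry--Esseen theorem~\cite[Sec.~XVI.5]{feller}, $\bm Z_m$ falls in any unit interval with $\widetilde\PP$-probability at most $c/\sqrt m$. Condition on the observations after time $m$, and divide $[\bm q,\infty)$ into unit intervals. This gives
\begin{equation}
\widetilde\E\big[e^{-\bm Z_i};\bm Z_m\ge\bm q\big]\le\frac c{\sqrt m}\Big(\sum_{n\ge0}e^{-n}\Big)\,\widetilde\E\,e^{a(1+\bm W')}=O(i^{-1/2}),
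\end{equation}
and \eqref{eq:tail} follows.
\end{IEEEproof}

The following converse is classical in substance. We include its proof for completeness.

\begin{lemma}[Centralized Lower Bound]\label{lem:converse}
Let Assumptions~\ref{as:kl},~\ref{as:id}, and~\ref{as:ind} hold, and fix $\theta\in\cT$, $0<\lambda<D_\theta$, and $B>0$. For all large $i$, every centralized test with false rejection probability at most $Bi^{-1/2}e^{-i\lambda}$ accepts $\tx$ under $\PP_\theta$ with probability at least $c\,i^{-1/2}e^{-iE_\theta(\lambda)}$. In particular, for all large $i$,
\begin{equation}
p_i^\star\ge c\,i^{-1/2}e^{-iC}.
\label{eq:pstar}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Choose $t\in(0,1)$ with $J_\theta(t)=\lambda$. Let $\QQ$ be the iid law with one-step distribution $\prod_kQ_{k,\theta,t}$, and put $\bm Z=\bm X_i(\theta)-i\Lambda_\theta'(t)$. On the observations up to time $i$,
\begin{equation}
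\frac{d\QQ}{d\Ptx}=e^{t\bm Z+i\lambda},\qquad\frac{d\PP_\theta}{d\QQ}=e^{(1-t)\bm Z-iE_\theta(\lambda)}.
\end{equation}
Under $\QQ$, $\bm Z$ is a sum of centered nondegenerate iid terms, which have all moments because $t$ is interior to $[0,1]$. By the Berry--Esseen theorem, there is $a>0$ such that $\mathcal G\triangleq\{-a\le\bm Z\le0\}$ has $\QQ[\mathcal G]\ge(B+1)i^{-1/2}$ for all large $i$. The first density gives $\QQ[\mathcal G,\text{ reject}]\le Bi^{-1/2}$. Hence $\QQ[\mathcal G,\text{ accept}]\ge i^{-1/2}$, and the second density gives $\PP_\theta[\text{accept}]\ge e^{-a}i^{-1/2}e^{-iE_\theta(\lambda)}$.

For \eqref{eq:pstar}, take $B=1$, $\lambda=C$, and an alternative with $C_\theta=C$. Then $E_\theta(C)=C$, so at least one of the two error probabilities is at least $c\,i^{-1/2}e^{-iC}$.
\end{IEEEproof}

We also use an elementary change of measure. Let $\QQ$ be an iid law whose one-step KL divergence from $\Ptx$ is $d<\infty$. By the weak law of large numbers, $\log(d\QQ/d\Ptx)\le i(d+\delta)$ with $\QQ$-probability tending to one, for every $\delta>0$. Thus, for any events $\mathcal E_i$ determined by the observations up to time $i$,
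\begin{equation}
\Ptx[\mathcal E_i]\ge e^{-i(d+\delta)}\big(\QQ[\mathcal E_i]-o(1)\big).
\label{eq:change}
\end{equation}

\section{Proof of Theorems~\ref{th:belief} and~\ref{th:exp}}\label{app:universal}
The $j$th summand in \eqref{eq:universal} and its derivative in $t$ are bounded in absolute value by $2\sqrt j$. Hence $|\Delta\bm s_{\ell,j}|\le c\sqrt j$, and \eqref{eq:track} gives
\begin{equation}
\Big|\bm y_{k,i}-\sum_\ell v_\ell\gamma_\ell\bm M_{\ell,i}+i\lambda+i^{2/3}\Big|\le c\sqrt i.
\end{equation}
Taking $t=0$ shows that $\bm M_{\ell,i}\ge0$. The coefficient $v_\ell\gamma_\ell$ equals $1$ if $\lambda>0$, and lies in $(0,1]$ if $\lambda=0$. In both cases, for every fixed real $h$,
\begin{align}
\bm y_{k,i}\ge h&\quad\Longrightarrow\quad\sum_\ell\bm M_{\ell,i}\ge i\lambda+i^{2/3}-c\sqrt i,\label{eq:rej}\\
\bm y_{k,i}<h&\quad\Longrightarrow\quad\sum_\ell\bm M_{\ell,i}\le i\lambda+c\,i^{2/3}.\label{eq:acc}
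\end{align}
For fixed $(\theta,t)$, the exponential of the sum in \eqref{eq:universal} has mean one under $\Ptx$. Restricting $t$ to multiples of $i^{-2}$ lowers the maximum by at most $2$. Therefore,
\begin{equation}
\Etx\,e^{\bm M_{\ell,i}}\le e^2(H-1)(i^2+1).
\label{eq:Mmoment}
\end{equation}
Dominated convergence, with dominating variables $1+e^{\bm x_{\ell,1}(\theta)}$ and $1+e^{-\bm x_{\ell,1}(\theta)}$ respectively, gives for $t\in[0,1]$
\begin{equation}
\lim_{j\to\infty}\Etx\,e^{t\widetilde{\bm x}_{\ell,j}(\theta)}=\lim_{j\to\infty}\E_\theta\,e^{-(1-t)\widetilde{\bm x}_{\ell,j}(\theta)}=e^{\Lambda_{\ell,\theta}(t)}.
\label{eq:dominated}
\end{equation}
None of these facts uses independence across agents.

\emph{I. Theorem~\ref{th:belief} with $\tx=\theta_0$.}
For large $i$, the right side of \eqref{eq:rej} forces $\bm M_{\ell,i}\ge i^{2/3}/(2K)$ for some $\ell$. By \eqref{eq:Mmoment} and Markov's inequality, the probabilities of these events are summable. Thus $\bm y_{k,i}\ge h$ occurs only finitely often, almost surely. Applying this to every integer $h$ gives $\bm y_{k,i}\as-\infty$.

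\emph{II. Theorem~\ref{th:belief} with $\tx\ne\theta_0$.}
For $b>0$ and $j\ge b^2$, clipping changes $\bm x_{\ell,j}(\theta_0)$ by at most $|\bm x_{\ell,j}(\theta_0)|\,\mathbb I[|\bm x_{\ell,j}(\theta_0)|>b]$. The strong law of large numbers, followed by $b\to\infty$, gives
\begin{equation}
\frac1i\sum_{j=1}^i\widetilde{\bm x}_{\ell,j}(\theta_0)\as\KL(L_{\ell,\theta_0}\|L_{\ell,\tx}).
\end{equation}
Take $(\theta,t)=(\theta_0,1)$ in \eqref{eq:universal}, and use \eqref{eq:dominated} with $\Lambda_{\ell,\theta_0}(1)=0$. Almost surely, $\liminf_i\frac1i\sum_\ell\bm M_{\ell,i}\ge D_{\theta_0}>\lambda$. By \eqref{eq:acc}, $\bm y_{k,i}\as+\infty$. Finally, $\bm X_{k,i}(\theta)-\bm X_{k,i}(\theta_0)$ is zero for $\theta\in\mathcal S_k$, and tends to $-\infty$ almost surely for $\theta\in\cT\setminus\mathcal S_k$. The first claim of Lemma~\ref{lem:track} then gives \eqref{eq:limits}.

\emph{III. Theorem~\ref{th:exp}.}
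By independence across agents, \eqref{eq:rej}, and \eqref{eq:Mmoment},
\begin{equation}
\alpha_{k,i}\le c\,i^{2K}\exp\big(-i\lambda-i^{2/3}+c\sqrt i\big)=o\big(i^{-1/2}e^{-i\lambda}\big).
\end{equation}
Now fix $\theta\in\cT$ and $t\in(0,1)$, and put $u=(1-t)/t$. In \eqref{eq:acc}, bound each $\bm M_{\ell,i}$ from below by the sum at $(\theta,t)$. Multiply by $-u$, exponentiate, and apply Markov's inequality. With \eqref{eq:dominated}, we obtain
\begin{align}
\beta_{k,i}(\theta)&\le e^{u(i\lambda+ci^{2/3})}\prod_{\ell=1}^K\prod_{j=1}^i\Big(\E_\theta\,e^{-(1-t)\widetilde{\bm x}_{\ell,j}(\theta)}\Big)\Big(\Etx\,e^{t\widetilde{\bm x}_{\ell,j}(\theta)}\Big)^u\nonumber\\
&=\exp\big(iu\lambda+i(1+u)\Lambda_\theta(t)+o(i)\big)=\exp\big(-iE_\theta(\lambda,t)+o(i)\big).
\end{align}
Taking the supremum over $t$ gives $\liminf_i-\frac1i\log\beta_{k,i}(\theta)\ge E_\theta(\lambda)$.

For $\lambda>0$, the optimality claim follows from Lemma~\ref{lem:converse}. For $\lambda=0$, convexity gives $E_\theta(0)=-\Lambda_\theta'(0^+)=\sum_k\KL(L_{k,\tx}\|L_{k,\theta})$. By Stein's lemma~\cite[Sec.~3.4]{dembo}, this is the largest exponent compatible with a vanishing false rejection probability. The decision of agent $k$ is itself a centralized test, so its exponent equals $E_\theta(\lambda)$. The claim about the total error follows from \eqref{eq:EC} and \eqref{eq:pstar}.

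\section{Proof of Theorem~\ref{th:order}}\label{app:tuned}
For a tuple $\vartheta=(\theta_1,\ldots,\theta_K)\in\cT^K$, write
\begin{equation}
\bm R_i(\vartheta)\triangleq\sum_\ell\bm R_{\ell,i}(\theta_\ell)=\sum_{j=1}^i\bm r_j(\vartheta),\qquad
\bm r_j(\vartheta)\triangleq\sum_\ell\big(t_{\theta_\ell}\bm x_{\ell,j}(\theta_\ell)-\Lambda_{\ell,\theta_\ell}(t_{\theta_\ell})\big).
\end{equation}
Independence gives $\Etx\,e^{\bm r_1(\vartheta)}=1$. By \eqref{eq:trackW},
\begin{equation}
\Big|\bm y_{k,i}-\max_{\vartheta}\bm R_i(\vartheta)+i\lambda\Big|\le c\,\bm W_i.
\label{eq:tuple}
\end{equation}
Since $\bm W_i\ge1$, rejection implies that $\bm R_i(\vartheta)-i\lambda\ge-c\bm W_i$ for some $\vartheta$. Apply Lemma~\ref{lem:tail} under $\Ptx$ with $\bm z_j=\bm r_j(\vartheta)-\lambda$, for which $\phi=-\lambda\neq0$. A union bound over the finitely many tuples proves the first estimate in \eqref{eq:order}.

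Next fix $\theta\in\cT$, and put $t=t_\theta$ and $u=(1-t)/t$. Using the tuple $(\theta,\ldots,\theta)$ in \eqref{eq:tuple}, we see that acceptance implies
\begin{equation}
t\bm X_i(\theta)-i\Lambda_\theta(t)-i\lambda\le c\,\bm W_i.
\label{eq:accept}
\end{equation}
Apply Lemma~\ref{lem:tail} under $\PP_\theta$ with $\bm z_j=-u\,(t\bm x_j(\theta)-\Lambda_\theta(t)-\lambda)$, which is nonconstant by Assumption~\ref{as:id}. Since $\E_\theta\,e^{-(1-t)\bm x_1(\theta)}=e^{\Lambda_\theta(t)}$, we have $\phi=(1+u)\Lambda_\theta(t)+u\lambda=-E_\theta(\lambda,t)$. This proves the second estimate. The two consequences follow from Lemma~\ref{lem:converse} and \eqref{eq:EC}.

Finally, suppose that the Bayesian update \eqref{eq:update} is kept. In each completed vector \eqref{eq:fill}, let agent $k$ multiply the entries in $\cT$ by $\exp(\Delta\bm s_{k,i}-\Delta\bm s^{\rm B}_{k,i})$ and renormalize. The conditional beliefs on $\cT$ are unaffected, and
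\begin{equation}
\bm y_{k,i}=\sum_\ell a_{\ell k}\big(\bm y_{\ell,i-1}+\Delta\bm s^{\rm B}_{\ell,i}\big)+\Delta\bm s_{k,i}-\Delta\bm s^{\rm B}_{k,i}.
\end{equation}
Iterate this recursion and replace each $[A^n]_{\ell k}$ by $v_\ell$. The replacement costs at most $c\bm W_i$, and the Bayesian scores cancel. Thus \eqref{eq:tuple} holds for this variant, and so does the theorem.

\section{Proof of Theorem~\ref{th:exact} and Corollary~\ref{cor:exact}}\label{app:exact}
Iterating \eqref{eq:full} gives, for $\theta\in\cT$,
\begin{equation}
\bm y^{\rm F}_{k,i}(\theta)\triangleq\log\frac{\bm\mu^{\rm F}_{k,i}(\theta)}{\bm\mu^{\rm F}_{k,i}(\tx)}=b^{\rm F}_{k,i}(\theta)+\sum_{j=1}^i\sum_\ell w_{\ell k}(i-j+1)\,\bm x_{\ell,j}(\theta),
\label{eq:repF}
\end{equation}
where $b^{\rm F}_{k,i}(\theta)$ is deterministic and convergent. In particular, $|\bm y^{\rm F}_{k,i}(\theta)-\bm X_i(\theta)|\le c\bm W_i$. Full sharing rejects exactly when $\sum_{\theta\in\cT}\exp\bm y^{\rm F}_{k,i}(\theta)\ge\exp h^{\rm F}$, where $h^{\rm F}\triangleq\log((1-\tau^{\rm F})/\tau^{\rm F})$.

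Let $\mathcal B_i$ be the event that the two decisions differ. Call a quantity \emph{negligible} if it is $o(i^{-1/2}e^{-iC})$. By \eqref{eq:pstar}, it suffices to prove that $\PP_\theta[\mathcal B_i]$ is negligible for every $\theta\in\Theta$.

\emph{I. Choice of the tilts.}
Put $J(\vartheta)\triangleq\sum_\ell J_{\ell,\theta_\ell}(t_{\theta_\ell})$. We claim that, for almost every choice of the tilts, every tuple satisfies
\begin{equation}
J(\vartheta)=C\quad\Longrightarrow\quad\bm R_i(\vartheta)=t^\circ\bm X_i(\tc)+iC.
\label{eq:generic}
\end{equation}
Suppose first that some agent has $\theta_\ell\ne\tc$ and $\theta_\ell\notin\mathcal I_\ell$. Then $J(\vartheta)$ is strictly increasing in $t_{\theta_\ell}$. By Fubini's theorem, it equals $C$ only on a null set of tilts. We discard these finitely many null sets.

In each remaining tuple, the agents with $\theta_\ell\ne\tc$ contribute zero to both $J(\vartheta)$ and $\bm R_i(\vartheta)$. Since $\sum_\ell J_{\ell,\tc}(t^\circ)=C$, the equality $J(\vartheta)=C$ forces $J_{\ell,\tc}(t^\circ)=0$ for those agents, and hence $\bm R_{\ell,i}(\tc)=0$. Thus $\bm R_i(\vartheta)=\sum_\ell\bm R_{\ell,i}(\tc)$, which is \eqref{eq:generic}.

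\emph{II. Reduction to one tilted law.}
Let $\QQ$ be the iid law with one-step distribution $\prod_\ell Q_{\ell,\tc,t^\circ}$. Then $\E_\QQ\,\bm x_1(\tc)=0$, and
\begin{equation}
\frac{d\Ptx}{d\QQ}=e^{-iC-t^\circ\bm X_i(\tc)},\qquad\frac{d\PP_{\tc}}{d\QQ}=e^{-iC+(1-t^\circ)\bm X_i(\tc)}.
\label{eq:densities}
\end{equation}
On $\mathcal B_i$, one strategy accepts and the other rejects. There are three cases.
\begin{itemize}
\item Let the true hypothesis be $\theta\in\cT\setminus\{\tc\}$. Partial sharing accepts with negligible probability, by \eqref{eq:order} and the strict form of \eqref{eq:EC}. Full sharing accepts only if $\bm X_i(\theta)\le c\bm W_i$. This has negligible probability by Lemma~\ref{lem:tail} with $\bm z_j=-(1-t_\theta)\bm x_j(\theta)$, since $\phi=\Lambda_\theta(t_\theta)<-C$.
\item Let the true hypothesis be $\tc$. By \eqref{eq:accept} and \eqref{eq:repF}, acceptance by either strategy implies $\bm X_i(\tc)\le c\bm W_i$.
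\item Let the true hypothesis be $\tx$. Partial sharing rejects only if $\bm R_i(\vartheta)-iC\ge-c\bm W_i$ for some tuple. The function $\varphi(u)=\log\Etx\,e^{u(\bm r_1(\vartheta)-C)}$ has $\varphi(1)=-C$ and $\varphi'(1)=J(\vartheta)-C$. If $J(\vartheta)\ne C$, then $\varphi(u)<-C$ for some $u>0$, and this tuple contributes a negligible probability by Lemma~\ref{lem:tail}. Full sharing rejects only if $\bm X_i(\theta)\ge-c\bm W_i$ for some $\theta\in\cT$. For $\theta\ne\tc$, this has negligible probability by Lemma~\ref{lem:tail} with $\bm z_j=t_\theta\bm x_j(\theta)$. In view of \eqref{eq:generic}, outside these events rejection by either strategy implies $\bm X_i(\tc)\ge-c\bm W_i$.
\end{itemize}
In the last two cases, the relevant density in \eqref{eq:densities} is at most $e^{-iC+c\bm W_i}$ on the part of $\mathcal B_i$ that remains. It is therefore enough to choose $h$ so that, for every $a>0$,
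\begin{equation}
\E_\QQ\big[e^{a\bm W_i};\mathcal B_i\big]=o(i^{-1/2}).
\label{eq:goal}
\end{equation}

\emph{III. Under $\QQ$, all agents select the closest alternative.}
Put $m=\lfloor i/2\rfloor$, and let $\mathcal G_i$ be the event on which:
\begin{enumerate}
\item $\bm R_{\ell,j}(\tc)=\max_\theta\bm R_{\ell,j}(\theta)$ for all $\ell$ and all $m\le j\le i$;
\item $\bm X_i(\theta)\le-\delta i$ for all $\theta\in\cT\setminus\{\tc\}$, where $\delta>0$ is a small constant;
\item $\bm W_m\le\sqrt i$ and $\bm W_i\le\sqrt i$.
\end{enumerate}
The increments of $\bm R_{\ell,j}(\tc)-\bm R_{\ell,j}(\theta)$ are log-likelihood ratios of $Q_{\ell,\tc,t^\circ}$ against $Q_{\ell,\theta,t_\theta}$. Under $\QQ$, they either vanish almost surely or have positive mean. By the Chernoff bound and a union bound, condition 1 fails with exponentially small probability. For $\theta\in\cT\setminus\{\tc\}$, Jensen's inequality gives
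\begin{equation}
-C>\Lambda_\theta(t_\theta)=\log\E_\QQ\,e^{t_\theta\bm x_1(\theta)-t^\circ\bm x_1(\tc)-C}\ge t_\theta\,\E_\QQ\,\bm x_1(\theta)-C.
\end{equation}
Hence $\E_\QQ\,\bm x_1(\theta)<0$, and condition 2 also fails with exponentially small probability if $\delta$ is small. By \eqref{eq:Wmoment}, condition 3 fails with probability $O(e^{-\sqrt i})$. The Cauchy--Schwarz inequality and \eqref{eq:Wmoment} now show that the complement of $\mathcal G_i$ contributes $o(i^{-1/2})$ to \eqref{eq:goal}.

\emph{IV. Matching the thresholds.}
Let $g_\ell\triangleq-\Lambda_{\ell,\tc}(t^\circ)-v_\ell C$, so that $\sum_\ell g_\ell=0$. On $\mathcal G_i$,
\begin{equation}
\sum_\ell v_\ell\bm s_{\ell,m}=t^\circ\bm X_m(\tc),\qquad v_\ell\,\Delta\bm s_{\ell,j}=t^\circ\bm x_{\ell,j}(\tc)+g_\ell\quad(m<j\le i).
\end{equation}
Define $\kappa^{\rm F}\triangleq\lim_ib^{\rm F}_{k,i}(\tc)$ and
\begin{equation}
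\bm V_i\triangleq\bm X_m(\tc)+\sum_{j=m+1}^i\sum_\ell w_{\ell k}(i-j+1)\,\bm x_{\ell,j}(\tc),\qquad
\kappa\triangleq\lim_ib_{k,i}+\sum_{n\ge1}\sum_\ell\big(w_{\ell k}(n)-1\big)g_\ell.
\end{equation}
In \eqref{eq:rep} and \eqref{eq:repF}, replacing the weights with $j\le m$ by $1$ costs at most $c\sigma^{i-m}\bm W_m$. Also, conditions 2 and 3 give $\bm y^{\rm F}_{k,i}(\theta)\le-\delta i+c\sqrt i$ for $\theta\ne\tc$. Therefore, uniformly on $\mathcal G_i$,
\begin{equation}
\bm y_{k,i}=t^\circ\bm V_i+\kappa+o(1),\qquad\sum_{\theta\in\cT}e^{\bm y^{\rm F}_{k,i}(\theta)}=e^{\bm V_i+\kappa^{\rm F}+o(1)}+o(1).
\end{equation}
Choose $\tau$ so that $h=\kappa+t^\circ(h^{\rm F}-\kappa^{\rm F})$. For any $\varepsilon>0$ and all large $i$, the event $\mathcal B_i\cap\mathcal G_i$ implies $|\bm V_i+\kappa^{\rm F}-h^{\rm F}|\le\varepsilon$. It also implies $\bm W_i\le1+\bm W'$, with $\bm W'$ as in \eqref{eq:split}.

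Stone's local limit theorem~\cite{stone} implies the following bound. If $\bm S_m$ is a sum of $m$ iid centered nonlattice variables of variance $s^2<\infty$, then, for every fixed $\varepsilon>0$,
\begin{equation}
\limsup_{m\to\infty}\sqrt m\,\sup_{u\in\mathbb R}\PP\big[|\bm S_m-u|\le\varepsilon\big]\le\frac{2\varepsilon}{\sqrt{2\pi s^2}}.
\end{equation}
Apply it to $\bm X_m(\tc)$ under $\QQ$, conditionally on the observations after time $m$. These observations determine both $\bm W'$ and $\bm V_i-\bm X_m(\tc)$. We obtain
\begin{equation}
\limsup_{i\to\infty}\sqrt i\;\E_\QQ\big[e^{a\bm W_i};\mathcal B_i\cap\mathcal G_i\big]\le c\,\varepsilon\,\sup_i\E_\QQ\,e^{a(1+\bm W_i)},
\end{equation}
with $c$ independent of $\varepsilon$. Letting $\varepsilon\to0$ proves \eqref{eq:goal}. Finally, $|p_{k,i}-p^{\rm F}_{k,i}|=o(p_i^\star)$ and $p^{\rm F}_{k,i}\ge p_i^\star$ give $p_{k,i}/p^{\rm F}_{k,i}\to1$.

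\emph{V. Corollary~\ref{cor:exact}.}
If $a_{\ell k}=1/K$ and \eqref{eq:full} starts from $\pi$, then $\bm\mu^{\rm F}_{k,i}$ is the centralized posterior. The threshold $\tau^{\rm F}=1/2$ gives $p^{\rm F}_{k,i}=p_i^\star$, which proves the first claim.

On a tree, we avoid counting evidence twice in the manner of belief propagation~\cite{pearl}. Take $v_k=1/K$ and $\bm S_{k,i}\triangleq v_k\bm s_{k,i}$, with $\bm S_{k,i}=0$ for $i\le0$. Let $n_k$ be the degree of $k$, and write $\ell\sim k$ for adjacency. Starting from $\bm y_{k,0}=\bm u_{k,0}=0$, set
\begin{equation}
\bm u_{k,i}=\bm y_{k,i-1}+\Delta\bm S_{k,i},\qquad
\bm y_{k,i}=\Delta\bm S_{k,i}+\sum_{\ell\sim k}\bm u_{\ell,i}-(n_k-1)\,\bm u_{k,i-1}.
\label{eq:tree}
\end{equation}
The broadcast belief is $\bm\psi_{k,i}(\tx)=1/(1+e^{\bm u_{k,i}})$. Let $d_{\ell k}$ be the number of hops from $\ell$ to $k$. For $\ell\ne k$, one neighbor of $k$ is at distance $d_{\ell k}-1$ from $\ell$, and the other $n_k-1$ are at distance $d_{\ell k}+1$. Induction on $i$ therefore gives
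\begin{equation}
\bm u_{k,i}=\sum_\ell\bm S_{\ell,\,i-d_{\ell k}},\qquad\bm y_{k,i}=\bm S_{k,i}+\sum_{\ell\ne k}\bm S_{\ell,\,i+1-d_{\ell k}}.
\end{equation}
This is \eqref{eq:rep} with $b_{k,i}=0$ and $w_{\ell k}(n)=\mathbb I[n\ge d_{\ell k}]$. With these weights and $b^{\rm F}_{k,i}(\theta)=\log(\pi(\theta)/\pi(\tx))$, formula \eqref{eq:repF} describes the posterior given all data that can reach agent $k$ by time $i$. As in~\cite{carpentiero}, the Bayes decision based on this posterior is the best decentralized decision. The proofs of Theorems~\ref{th:order} and~\ref{th:exact} use the network only through \eqref{eq:rep}, \eqref{eq:repF}, the bound in \eqref{eq:mix}, and the convergence of the deterministic offsets. They apply here with $\tau^{\rm F}=1/2$, which proves the second claim.

\section{Proof of Theorem~\ref{th:limits}}\label{app:limits}
By \eqref{eq:rep}, agent $1$ rejects at time $i$ exactly when $f+g\ge0$, where $f$ is a function of the data of agent $1$ and $g$ is a function of the data of agent $2$. Each function is determined by the scores of the corresponding agent. We suppress their dependence on $i$.

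\emph{I. No side information.}
Let the local model $\mathsf a$ have means $\varepsilon$ and $1$ under the first and second alternative, and let $\mathsf b$ have means $1$ and $\varepsilon$. Denote the resulting functions by $f^{\mathsf a},f^{\mathsf b},g^{\mathsf a},g^{\mathsf b}$. Let $\QQ$ make all observations independent with mean $\varepsilon$. This is the law of the first alternative in problem $(\mathsf a,\mathsf a)$, and of the second alternative in problem $(\mathsf b,\mathsf b)$. Hence, with $\QQ$-probability tending to one,
\begin{equation}
f^{\mathsf a}+g^{\mathsf a}\ge0\qquad\text{and}\qquad f^{\mathsf b}+g^{\mathsf b}\ge0.
\end{equation}
Adding these inequalities shows that $f^{\mathsf a}+g^{\mathsf b}\ge0$ or $f^{\mathsf b}+g^{\mathsf a}\ge0$. In one of the problems $(\mathsf a,\mathsf b)$ and $(\mathsf b,\mathsf a)$, rejection thus has $\QQ$-probability at least $1/3$ for infinitely many $i$. Both problems have $C=(1+\varepsilon^2)/8$. The claim follows from \eqref{eq:change} with $d=\varepsilon^2$.

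\emph{II. Dependent agents.}
If $p_{1,i}$ does not tend to zero, the bound is immediate. Otherwise, let $\bm N_1,\bm N_2\in\mathbb R^i$ be the noise vectors of the two agents. With probability tending to one,
\begin{equation}
f(\bm N_1+1)+g(\bm N_2+1)\ge0\qquad\text{and}\qquad f(\bm N_1-1)+g(\bm N_2-1)\ge0,
\end{equation}
where the shifts act on all coordinates. Adding as before, we find that rejection has probability at least $1/3$ infinitely often under one of the mean vectors $(1,-1)$ and $(-1,1)$. Each of these laws has one-step divergence $d=1/(1-r)\le1$ from $\Ptx$, so \eqref{eq:change} gives the bound.

A fusion center can reject when the time average of $\bm\xi_{1,j}+\bm\xi_{2,j}$ exceeds $1$ in absolute value. This average is Gaussian, with variance $2(1+r)/i$ and mean $0$ or $\pm2$. The error exponent is therefore $1/(4(1+r))$.

\section{Proof of Theorem~\ref{th:bayes}}\label{app:bayes}
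From \eqref{eq:bayes}, we have $y_{\ell,0}+\bm s^{\rm B}_{\ell,j}=\log\rho_\ell+\bm\eta_{\ell,j}$, where
\begin{equation}
\bm\eta_{\ell,j}\triangleq\log\Big(1+\sum_{\theta\in\cT\setminus\mathcal I_\ell}\frac{\mu_{\ell,0}(\theta)}{\mu_{\ell,0}(\mathcal I_\ell)}\,e^{\bm X_{\ell,j}(\theta)}\Big)\ge0.
\label{eq:eta}
\end{equation}

\emph{I. Upper bound on $\alpha_{k,i}$.}
We have $|\Delta\bm s^{\rm B}_{\ell,j}|\le\bm\eta_{\ell,j}+\bm\eta_{\ell,j-1}$ and $b_{k,i}=\sum_\ell v_\ell y_{\ell,0}+O(\sigma^i)$. Hence \eqref{eq:track} gives
\begin{equation}
\bm y_{k,i}\le\log\rho+c\,\sigma^i+c\sum_{j=1}^i\sigma^{i-j}\sum_\ell\bm\eta_{\ell,j}.
\end{equation}
The condition on $\tau$ means that $h>\log\rho$. Thus there is $\varepsilon>0$ such that, for large $i$, rejection implies $\bm\eta_{\ell,j}\ge\varepsilon\sigma^{-(i-j)/2}$ for some $\ell$ and some $1\le j\le i$.

For $u\ge\varepsilon$ we have $e^u-1\ge(1-e^{-\varepsilon})e^u$. By \eqref{eq:eta}, the inequality $\bm\eta_{\ell,j}\ge u$ then implies $\bm X_{\ell,j}(\theta)\ge u-c$ for some $\theta\in\cT\setminus\mathcal I_\ell$. Apply the Chernoff bound at the minimizer of $\Lambda_{\ell,\theta}$, and let $t_{\min}>0$ be the smallest of these minimizers. This gives $\Ptx[\bm\eta_{\ell,j}\ge u]\le c\,e^{-jC_{\rm loc}-t_{\min}u}$. Summing over $\ell$ and $n=i-j$,
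\begin{equation}
\alpha_{k,i}\le c\,e^{-iC_{\rm loc}}\sum_{n\ge0}\exp\big(nC_{\rm loc}-t_{\min}\,\varepsilon\,\sigma^{-n/2}\big)=O\big(e^{-iC_{\rm loc}}\big).
\end{equation}

\emph{II. Lower bound on $\alpha_{k,i}$.}
Choose $(\ell,\theta)$ with $C_{\ell,\theta}=C_{\rm loc}$, let $t^*$ minimize $\Lambda_{\ell,\theta}$, and take $t\in(t^*,1)$. Let $\QQ$ be obtained from $\Ptx$ by changing the distribution of agent $\ell$ to $Q_{\ell,\theta,t}$. By \eqref{eq:eta}, all scores are bounded below, and $\bm s^{\rm B}_{\ell,i}\ge\bm X_{\ell,i}(\theta)-c$. Thus \eqref{eq:trackW} gives
\begin{equation}
\bm y_{k,i}\ge v_\ell\bm X_{\ell,i}(\theta)-c\,\bm W_i.
\end{equation}
Under $\QQ$, $\bm X_{\ell,i}(\theta)/i$ converges to $\Lambda'_{\ell,\theta}(t)>0$. Since $Q_{\ell,\theta,t}\le c\,(L_{\ell,\tx}+L_{\ell,\theta})$, Assumption~\ref{as:kl} gives $\sup_i\E_\QQ\bm W_i<\infty$. Rejection therefore has $\QQ$-probability tending to one. By \eqref{eq:change},
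\begin{equation}
\limsup_{i\to\infty}-\frac1i\log\alpha_{k,i}\le J_{\ell,\theta}(t).
\end{equation}
As $t$ decreases to $t^*$, the right side tends to $C_{\rm loc}$, which completes the proof.

\end{document}
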